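\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\PDIS}{\operatorname{PDIS}}

\title{Using Hybrid Policies for Short Proofs in\\ Off-Policy Evaluation with Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling estimates the value of a policy from data gathered by another one, but its variance can be exponential in the horizon. Guo, Thomas and Brunskill (2017) shortened the effective horizon with a per-decision estimator for policies over \textit{options}. We prove their main theorem from a single cancellation: a product of importance ratios turns the behavior policy into a \textit{hybrid} of the two policies. The proof needs no martingale, value function or Markov property. It also shows that the printed formula lacks a factor and is biased without it, so the theorem we prove is the one with that factor restored. Both of its variance corollaries follow with exact constants, as does the decomposition at a stationary option. Finally, we replace the page-long consistency proof for Incremental Importance Sampling by one inequality.
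\end{abstract}

\section{Introduction}

In medicine, tutoring and other settings where mistakes are expensive, one wants to know how good a policy is before running it. Off-policy evaluation answers this question from logged data. Per-decision importance sampling (PDIS) \cite{precup} does so without bias, but it pays for each decision with another factor in its weights. Guo, Thomas and Brunskill \cite{gtb}, henceforth GTB, observed that many of these factors disappear when both policies are built from options \cite{sutton}. Their main result, Theorem 3, gives the PDIS estimator for such policies. It remains the baseline for evaluating hierarchical policies \cite{deng}.

GTB justify that theorem in one sentence, by appeal to PDIS for primitive actions, so the work lies in proving that PDIS is unbiased. Several proofs are known. Jiang and Li \cite{jiang} write the estimator as a backward recursion. Rowland et al.\ \cite{rowland} and Liu et al.\ \cite{liu} change measure on the whole trajectory and then remove the future ratios by conditioning, using the fact that the weights form a martingale. With options, that second step must be carried out at random times. Closest to us, Shen et al.\ \cite{shen} and Bossens and Thomas \cite{bossens} interpret dropping the ratios at certain states as evaluating a composite policy. Shen et al.\ combine this with a lemma that equates two policy values in an MDP, and they obtain PDIS as a special case of a step-wise version.

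We borrow the composite policy from these authors, but let it switch at a time that depends on the history. If it switches just after the reward being estimated, no lemma about values is needed, because that reward has already been paid. This leaves a one-step proof with no future ratios to remove. If it switches in the other direction, we get GTB's theorem on stationary options. We also give a much shorter proof that their algorithm INCRIS is strongly consistent.

One qualification is necessary. As printed, the formula in GTB's Theorem 3 is not the PDIS estimator, and it can be biased already at horizon two (Section \ref{sec:ex1}). We restore the missing factor and prove the theorem for arbitrary changes to both the option probabilities and the options' own policies. We also give a condition under which the printed formula is unbiased. Theorems 1--4 and Corollaries 1--2 are numbered as in \cite{gtb}, and no result of that paper is assumed.

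\section{Background}

An episode $\tau$ has at most $H$ steps, with discrete states and actions and rewards in $[0,R_{\max}]$. Its return $G(\tau)$ is the sum of its rewards. An options-based policy draws an option $o$ from a distribution $\mu$, draws actions from the option's policy $\pi(\cdot\mid\cdot,o)$ until the option's termination rule fires, and repeats. The episode records the options and where they end. A primitive policy is the case of one-step options.

The data $D$ consist of $n$ independent episodes of a behavior policy $\mu_b$, whose options use $\pi_b$. We want the value $V=\E_e(G)$ of an evaluation policy $\mu_e$, whose options use $\pi_e$. Here $\E_b$ and $\E_e$ denote expectations under the two policies. As in \cite{gtb}, they may differ in $\mu$ and in $\pi$, and they share the termination rules. Unless we say otherwise, the policies and the environment may depend on the whole history, although our notation shows only the current state.

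A \textit{decision} is a draw of an option or of an action. For a decision $d$ in $\tau$, let $b_d$ and $e_d$ be the probabilities that the two policies give to its outcome, given the history before it. Its \textit{ratio} is $e_d/b_d$. We make the usual coverage assumption that $b_d=0$ implies $e_d=0$, and we put $0/0=0$.

Let $I$ be any rule that selects or rejects each decision from the history before it. The \textit{hybrid policy} for $I$ makes the selected decisions as the evaluation policy would, and the others as the behavior policy would. Write $\E_I$ for its expectation and $W_I=\prod_{d\in I}e_d/b_d$. The probability, or density, of $\tau$ under the behavior policy is $q(\tau)\prod_d b_d$. The factor $q$ accounts for the initial state, transitions, rewards and terminations, and is the same for every policy. Multiplying by $W_I$ gives $q(\tau)\prod_{d\in I}e_d\prod_{d\notin I}b_d$, which is the probability of $\tau$ under the hybrid. Hence, for bounded $f$,
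\begin{equation}
\E_b\big(W_I f(\tau)\big)=\E_I\big(f(\tau)\big). \label{eq:hybrid}
\end{equation}

\section{The Cost of a Long Horizon}

We first recall what options are meant to improve. For primitive policies, PDIS multiplies each reward by the ratios of all decisions that precede it, sums over the episode, and averages over $D$. Weighted importance sampling (WIS) averages the returns with weights proportional to the product of all ratios in the episode. Both can need exponentially many episodes.

\begin{theorem}
There is a problem on which PDIS has mean squared error $(2^H-1)/n$. {\bf Proof.} See Appendix \ref{app:chain}.
\end{theorem}

\begin{theorem}
On the same problem, multiplying the mean squared error of WIS by $1-\delta$ takes at least $\delta 2^H$ additional episodes. {\bf Proof.} See Appendix \ref{app:chain}.
\end{theorem}

\section{Importance Sampling over Options}

Suppose that an episode runs options $o_1,\dots,o_k$. The $t$-th starts in state $s_t$, lasts $j_t$ steps, and earns $v_t$ in total. Its $\ell$-th step has state $s_{t,\ell}$, action $a_{t,\ell}$ and reward $r_{t,\ell}$. Let $\mathcal O$ be the set of options on which $\pi_b$ and $\pi_e$ agree, and let $\overline{\mathcal O}$ be the set of changed options.

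\begin{theorem}\label{thm:main}
Define
\begin{align*}
w_t&=\prod_{u=1}^{t}\frac{\mu_e(o_u\mid s_u)}{\mu_b(o_u\mid s_u)},&
\rho_{t,\ell}&=\prod_{c=1}^{\ell}\frac{\pi_e(a_{t,c}\mid s_{t,c},o_t)}{\pi_b(a_{t,c}\mid s_{t,c},o_t)},\\
z_t&=\prod_{u<t:\ o_u\in\overline{\mathcal O}}\rho_{u,j_u},&
y_t&=\begin{cases}v_t&\text{if }o_t\in\mathcal O,\\
\sum_{\ell=1}^{j_t}\rho_{t,\ell}\,r_{t,\ell}&\text{if }o_t\in\overline{\mathcal O}.\end{cases}
\end{align*}
Weighting each reward by the ratios of all decisions that precede it gives
\begin{equation}
\PDIS(\tau)=\sum_{t=1}^{k}w_t\,z_t\,y_t, \label{eq:pdis}
\end{equation}
and the average $\PDIS(D)$ of \eqref{eq:pdis} over the data is an unbiased estimator of $V$. It remains unbiased if, as in \cite{gtb}, $y_t$ uses the whole-option product $\rho_{t,j_t}$ in place of $\rho_{t,\ell}$.
\end{theorem}

\begin{proof}
Action ratios inside unchanged options equal $1$, so the product of the ratios preceding $r_{t,\ell}$ is $w_tz_t\rho_{t,\ell}$. This gives \eqref{eq:pdis}.

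Fix $t,\ell\le H$, and put $r_{t,\ell}=0$ if the episode has no such step. Let $I$ select every decision until the $t$-th option has taken $\ell$ actions or has ended, and none afterwards. The hybrid follows the evaluation policy until $r_{t,\ell}$ is determined, so \eqref{eq:hybrid} gives
\[
\E_b(W_I\,r_{t,\ell})=\E_I(r_{t,\ell})=\E_e(r_{t,\ell}).
\]
Sum over $t$ and $\ell$. For the whole-option form, let $I$ continue until the $t$-th option ends.
\end{proof}

The formula printed in \cite{gtb} is the whole-option form without $z_t$.

GTB's two corollaries compare worst case variances. For the worst case to be finite, the ratios and returns must be bounded. We take it over all problems with ratios at most $2$ and returns at most $1$, as in the example behind Theorem 1. Suppose that at most $m\ge1$ ratios in any episode differ from $1$. Then $X=\PDIS(\tau)$ lies in $[0,2^m]$ and has mean $V\le 1$. Since $X^2\le 2^mX$, and $x(2^m-x)$ increases on $[0,1]$,
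\begin{equation}
n\var(\PDIS(D))=\E_b(X^2)-V^2\le V(2^m-V)\le 2^m-1. \label{eq:var}
\end{equation}
The first inequality is that of Bhatia and Davis \cite{bhatia}. With ratios at most $c\ge1$ and returns at most $G_{\max}$, it gives the bound $c^mG_{\max}^2$. For primitive policies $m=H$, so Theorem 1 is exactly the worst case.

\begin{corollary}\label{cor:one}
If no option is changed and every executed option lasts at least $J$ steps, where $1\le J\le H$, then the worst case variance is $(2^{\lfloor H/J\rfloor}-1)/n$.
\end{corollary}

Here only the option choices can have a ratio other than $1$, and there are at most $\lfloor H/J\rfloor$ of them. So \eqref{eq:var} gives the upper bound, and Appendix \ref{app:chain} shows that it is attained.

\begin{corollary}\label{cor:two}
If the option probabilities are unchanged and the changed options occupy at most $K$ steps of any episode, where $1\le K\le H$, then the worst case variance is $(2^K-1)/n$.
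\end{corollary}

Now only the actions in those $K$ steps can have a ratio other than $1$. Again \eqref{eq:var} applies and is attained in Appendix \ref{app:chain}. For a fixed bound on the return, this variance does not depend on $H$.

\section{Example 1: The Missing Factor}\label{sec:ex1}

Let $H=2$, and let both policies run a changed one-step option followed by an unchanged one-step option. In the first option, $\pi_b$ is uniform on $\{a_1,a_2\}$ and $\pi_e$ plays $a_1$. The next state records this action. The second step pays $1$ if the recorded action is $a_1$, and all other rewards are $0$. Thus $V=1$. Since $w_1=w_2=1$, $y_1=0$ and $y_2=v_2$, the printed formula $\sum_t w_ty_t$ is just the observed return, whose mean is $1/2$. A changed option affects the rewards of later options, and $z_t$ is what corrects for this.

The printed formula is right when there is no such effect. Suppose that the environment is an MDP, that $\mu_b$ and $\mu_e$ depend only on the state, and that each option looks only at the history since it began. Suppose also that each changed option, from each starting state and time, has the same joint law of final state and duration under $\pi_b$ and $\pi_e$. In the whole-option form we have $w_ty_t=W_Iv_t$, where $I$ selects the first $t$ option choices and the actions of the $t$-th option. The starting states and times of the first $t$ options form the same Markov chain under this hybrid as under $\mu_e$, and the two policies choose and run the $t$-th option alike. So \eqref{eq:hybrid} gives $\E_b(w_ty_t)=\E_e(v_t)$, with absent options contributing $0$, and the printed formula is unbiased.

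\section{Restarting the Weights at a Stationary Option}

Fix an option $o$. Cut the episode when $o$ first terminates, and call the two pieces $\tau_1$ and $\tau_2$. Let $s^*$ be the state at the cut. If there is no cut, let $\tau_2$ be empty and let $s^*$ be a special terminal state.

\begin{definition}
The option $o$ is \textbf{stationary} if $s^*$ has the same law under $\mu_b$ and $\mu_e$.
\end{definition}

This is the part of GTB's definition that their proof uses. That proof also uses a Markov property, which we make explicit.

\begin{theorem}\label{thm:stat}
Let $o$ be stationary. Suppose that the expected return from following $\mu_e$ after the cut depends on the past only through $s^*$. Then
\[
V=\E_b(\PDIS(\tau_1))+\E_b(\PDIS(\tau_2)),
\]
where each piece is weighted only by its own ratios. {\bf Proof.} See Appendix \ref{app:stat}.
\end{theorem}

\section{Example 2: A Deadline}

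The Markov hypothesis cannot be omitted: if episodes can be cut off at step $H$, the state should include the time. Let $H=3$, and let every step pay $1$. The first option always ends at the same location, after one step if its first action is $a_1$ and after two steps otherwise. The behavior policy plays $a_1$ first with probability $1/2$, the evaluation policy always does, and they agree on all other decisions. If the state is only the location, this option is stationary. Yet the two expectations in Theorem \ref{thm:stat} are $1$ and $3/2$, while $V=3$.

\section{Choosing Which Weights to Drop}

Now let $t$ index primitive steps, and let $\lambda_j$ be the product of the ratios of the decisions made at step $j$. Fix $t$, put $\theta=\E_e(r_t)$, and for $0\le k\le t$ define
\[
A_k=\prod_{j=1}^{t-k}\lambda_j,\qquad B_k=\prod_{j=t-k+1}^{t}\lambda_j,\qquad C_k=\cov_b(A_k,B_kr_t).
\]
By \eqref{eq:hybrid}, $\E_b(A_k)=\E_b(B_k)=1$ and $\E_b(A_kB_kr_t)=\theta$. This gives GTB's covariance identity
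\begin{equation}
\E_b(B_kr_t)+C_k=\theta\qquad\text{for every }k. \label{eq:cov}
\end{equation}
Also $C_t=0$, because $A_t=1$.

\subsection{The INCRIS Estimator}

Let $\widehat m_k$ be the sample mean of $B_kr_t$. Let $\widehat C_k$ estimate $C_k$, and let $\widehat V_k$ estimate the variance of $\widehat m_k$. For each $t$, Incremental Importance Sampling (INCRIS) \cite{gtb} takes an index $k'$ that minimizes $\widehat C_k^2+\widehat V_k$ and sets $\widehat r_t=\widehat m_{k'}$. It returns $\sum_{t=1}^H\widehat r_t$.

\subsection{Consistency in One Inequality}

GTB prove consistency by introducing the smallest nonzero squared bias and showing that $k'$ is eventually an unbiased index. There is no need to find out which index is chosen. As is standard for minimization estimators, we compare the minimizer with one known competitor.

\begin{theorem}
If $\widehat C_k\to C_k$ and $\widehat V_k\to0$ almost surely for all $t$ and $k$, then INCRIS converges to $V$ almost surely.
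\end{theorem}

\begin{proof}
The choice of $k'$ gives $\widehat C_{k'}^2+\widehat V_{k'}\le\widehat C_t^2+\widehat V_t$. Adding and subtracting $\widehat C_{k'}$, we obtain
\begin{equation}
|\widehat r_t-\theta|\le\max_k\big|\widehat m_k+\widehat C_k-\theta\big|+\Big(\widehat C_t^2+\widehat V_t-\min_k\widehat V_k\Big)^{1/2}. \label{eq:basic}
\end{equation}
Almost surely, the first term tends to $0$ by \eqref{eq:cov} and the strong law of large numbers, and the second tends to $0$ because $C_t=0$. Sum over $t$.
\end{proof}

These are the hypotheses used in GTB's proof. When the ratios are bounded, they hold for the sample covariance and for the sample variance divided by $n$. Since \eqref{eq:basic} holds at every sample size, it also yields a rate.

\begin{corollary}
Let $n\ge2$ and $\sigma_t^2=\var_b(B_tr_t)<\infty$. Use the unbiased covariance estimate $\widehat C_k=\widehat m_t-\widehat m_k$, and let $n\widehat V_k$ be the unbiased sample variance of $B_kr_t$. Then $\E_b\big((\widehat r_t-\theta)^2\big)\le4\sigma_t^2/n$.
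\end{corollary}

In this case \eqref{eq:basic} implies $|\widehat r_t-\theta|\le|\widehat m_t-\theta|+\widehat V_t^{1/2}$, and each term on the right has mean square $\sigma_t^2/n$. So for each reward, the selection at most doubles the root mean squared error of PDIS. Guarantees relative to an unbiased baseline have been studied in causal inference \cite{roth,oberst}, and Lepski's method offers another way to select an off-policy estimator \cite{su,hu}.

\section{Conclusion}

Keeping some importance ratios and dropping the rest amounts to evaluating a hybrid policy. The options estimator, once its missing factor is restored, is unbiased because the hybrid for each reward agrees with the evaluation policy until that reward is paid. The same identity gives the decomposition at a stationary option and the covariance test, after which the consistency of INCRIS is a triangle inequality. The estimators are due to Guo, Thomas and Brunskill, and the change of measure is classical. Our contribution is the shorter arguments, the correction, and the explicit constants.

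\begin{thebibliography}{99}
\bibitem{bhatia} R. Bhatia and C. Davis. A better bound on the variance. \textit{American Mathematical Monthly}, 107(4):353--357, 2000.
\bibitem{bossens} D. M. Bossens and P. S. Thomas. Low variance off-policy evaluation with state-based importance sampling. \textit{IEEE Conference on Artificial Intelligence}, 2024. arXiv:2212.03932.
\bibitem{deng} Y. Deng and J. P. Hanna. Intra-option fitted Q-evaluation: Evaluating hierarchical policies from non-hierarchical data. arXiv:2611.10543, 2026.
\bibitem{gtb} Z. D. Guo, P. S. Thomas, and E. Brunskill. Using options and covariance testing for long horizon off-policy policy evaluation. \textit{NIPS}, 2017. arXiv:1703.03453.
\bibitem{hu} Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343, 2021.
\bibitem{jiang} N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. \textit{ICML}, 2016.
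\bibitem{li} L. Li, R. Munos, and C. Szepesv\'ari. Toward minimax off-policy value estimation. \textit{AISTATS}, 2015.
\bibitem{liu} Y. Liu, P.-L. Bacon, and E. Brunskill. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. \textit{ICML}, 2020. arXiv:1910.06508.
\bibitem{oberst} M. Oberst et al. Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467, 2022.
\bibitem{precup} D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. \textit{ICML}, 2000.
\bibitem{roth} D. Rothenh\"ausler. Model selection for estimation of causal parameters. arXiv:2008.12892, 2020.
\bibitem{rowland} M. Rowland, A. Harutyunyan, H. van Hasselt, D. Borsa, T. Schaul, R. Munos, and W. Dabney. Conditional importance sampling for off-policy learning. \textit{AISTATS}, 2020. arXiv:1910.07479.
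\bibitem{shen} S. P. Shen, Y. J. Ma, O. Gottesman, and F. Doshi-Velez. State relevance for off-policy evaluation. \textit{ICML}, 2021. arXiv:2109.06310.
\bibitem{su} Y. Su, P. Srinath, and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. \textit{ICML}, 2020. arXiv:2002.07729.
\bibitem{sutton} R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. \textit{Artificial Intelligence}, 112:181--211, 1999.
\end{thebibliography}

\appendix

\section{Proofs of Theorems 1 and 2, and Sharpness of Corollaries 1 and 2}\label{app:chain}

We use the chain example of GTB, who relate it to a lower bound of Li et al.\ \cite{li}. There are two actions. The state records the step number and whether every action so far was $a_1$. Call an episode a \textit{success} if all $H$ actions are $a_1$. The last step of a success pays $1$, and all other rewards are $0$. The evaluation policy always plays $a_1$, so $V=1$.

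Suppose that the behavior policy differs from it only by making $m$ decisions with a fair coin, and succeeds exactly when all $m$ match the evaluation policy. Then $\PDIS(\tau)$ is $2^m$ with probability $2^{-m}$ and is $0$ otherwise. So $\PDIS(D)$ has mean $1$ and variance $(2^m-1)/n$. This covers three cases.
\begin{itemize}
\item For Theorem 1, toss a coin for each action, so that $m=H$.
\item For Corollary \ref{cor:one}, divide the steps into $m=\lfloor H/J\rfloor$ blocks of length at least $J$. At the start of each block, toss a coin between the option that plays $a_1$ throughout the block and the option that plays $a_2$ throughout it.
\item For Corollary \ref{cor:two}, run a changed option that tosses a coin for each of the first $m=K$ actions. Then run an unchanged option that plays $a_1$ for any remaining steps.
\end{itemize}

For Theorem 2, take $m=H$. Only successes have nonzero weight, so WIS returns $1$ if $D$ contains a success. Otherwise it returns $0/0=0$, as in \cite{gtb}. Its mean squared error is therefore $(1-2^{-H})^n$. Adding $N$ episodes multiplies this by $(1-2^{-H})^N\ge1-N2^{-H}$, so a factor of at most $1-\delta$ requires $N\ge\delta2^H$. \qed

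\section{Proof of Theorem 4}\label{app:stat}

Whether a step lies before or after the cut is known when the step is taken. The proof of Theorem \ref{thm:main} therefore applies unchanged if we count only the rewards on one side of the cut. Counting those before it gives $\E_b(\PDIS(\tau_1))=\E_e(G(\tau_1))$.

For those after it, take as evaluation policy the hybrid $\nu$ that follows $\mu_b$ up to the cut and $\mu_e$ from then on. Its ratios before the cut equal $1$, so $\E_b(\PDIS(\tau_2))=\E_\nu(G(\tau_2))$. The policies $\nu$ and $\mu_e$ give $s^*$ the same law, by stationarity, and both follow $\mu_e$ afterwards. By the Markov hypothesis, $\E_\nu(G(\tau_2))=\E_e(G(\tau_2))$. Adding the two parts gives $V$. \qed

\end{document}
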